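# Tight Query Complexity for Learning Unitaries of Bounded Gate Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many uses of an unknown $n$-qubit unitary, built from $G$ two-qubit gates, are needed to learn it to error $\varepsilon$ when its inverse is unavailable. Zhao et al. left gaps between the upper and lower bounds for both worst-case and average-case error. They also asked whether $1/\varepsilon$ scaling is possible without a factor that grows with the dimension $d=2^n$. We close both gaps up to logarithmic factors, for $Cn^2\le G\le 4^n$. The complexity is $(d+G)/\varepsilon$ in diamond distance and $\min\{G/\varepsilon^2,\sqrt{G(G+d)}/\varepsilon\}$ in average-case distance, so their question has a negative answer. The upper bounds come from a general result: any class of $N$ unitaries can be learned in diamond distance with $(d+\log N)\,\mathrm{polylog}(d)/\varepsilon$ queries. The learner uses its pool of candidates to find the directions in which its estimate is wrong, and concentrates its experiments there.

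## 1. Introduction

A device applies an unknown unitary $U$ to $n$ qubits. We know that $U$ is a product of $G$ two-qubit gates, but we know neither the gates nor where they act. We may run the device on inputs of our choice, but each run is expensive and the device cannot be run backwards. The task is to describe $U$ to error $\varepsilon$ with as few runs as possible.

Without a bound on $G$, this is unitary process tomography. Haah, Kothari, O'Donnell and Tang [8] show that it takes $\Theta(d^2/\varepsilon)$ queries in diamond distance, where $d=2^n$. The $1/\varepsilon$ dependence is called *Heisenberg scaling*, in contrast with the $1/\varepsilon^2$ of independent sampling. Recent work obtains it with parallel access [11] and for shadow estimation of unitary channels [10].

The problem with bounded gate complexity was studied by Zhao, Lewis, Kannan, Quek, Huang and Caro [18], which is the closest work to ours. Their learners select a hypothesis from a net and refine it with the bootstrap of [8]. For average-case error, they reach Heisenberg scaling at the price of a factor $\sqrt d$. They ask whether the dimensional factor can be removed. For worst-case error, their bounds differ by a factor of up to $G\sqrt d$. To our knowledge, both gaps have remained open. The table compares their bounds with ours for $Cn^2\le G\le d^2$, omitting logarithms.

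| Error | Lower bound [18] | Upper bound [18] | This paper (both bounds) |
|---|---|---|---|
| Diamond | $(\sqrt d+G)/\varepsilon$ | $Gd/\varepsilon$ | $(d+G)/\varepsilon$ |
| Average-case | $G/\varepsilon$ | $\min\{G/\varepsilon^2,\ G\sqrt d/\varepsilon\}$ | $\min\{G/\varepsilon^2,\ \sqrt{G(G+d)}/\varepsilon\}$ |

Another line of work studies the cost of not having $U^\dagger$. Tang and Wright [16] show that amplitude amplification and estimation lose their speedup. Allen, Caro, Chen, Gur and Lowe [1] prove such separations for Hamiltonian testing and for search with unknown phases. Our lower bounds rest on the same phenomenon. We prove a version that holds one coordinate at a time, which lets us obtain the dependence on $G$.

The main difficulty lies in the upper bound. Suppose that our estimate is wrong only on an unknown subspace of dimension $m$. A generic input meets this subspace with probability $m/d$, so separating $N$ candidates appears to need $(d/m)\log N$ queries. We show that most of the subspace can be located at a cost of about $d+\log N$, whatever the candidates are. Experiments aimed at it then cost about $\log N$.

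Several ingredients are known. We use coherent-state probes, as in the characterization of optical networks [14], and a noisy power method [9], which [6] applies to quantum eigenvector problems. The arrangement of a fixed large pool of candidates, a data-dependent small pool, and selection by squared error appears in [12] for nonlinear belief models. The divergence of an estimator is a classical measure of its degrees of freedom [13, 15]. The new step is to use the Jacobian of a convex denoiser, built from the pool, as the design of the next experiment. Learning finite matrix families from *exact* matrix-vector products is studied in [2]. There the cost is the number of products, while ours is their total energy.

Our results are the following.

- Any class of $N$ unitaries can be learned in diamond distance with $(d+\log N)\,\mathrm{polylog}(d)/\varepsilon$ queries. The dimension and the log-size of the class add, where earlier bounds multiply them.
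- For $G$-gate circuits, we prove matching bounds for both notions of error, up to logarithms.
- In the stated range, average-case learning needs $\tilde\Omega(G/\varepsilon^2)$ queries once $d\ge G/\varepsilon^2$. Dimension-free Heisenberg scaling is therefore impossible. A short companion argument shows that it becomes possible if $U^\dagger$ is supplied.

Section 2 sets up the model and Section 3 describes the learner. Sections 4 and 5 analyze it at constant and at arbitrary accuracy. Section 6 gives the lower bounds, and Section 7 concludes. Full proofs are in the Appendix.

## 2. Learning a Unitary from Queries

We first define the problem, then show how to simulate a linear model with Gaussian noise.

### 2.1. The Learning Problem

Let $n\ge2$, and let $\mathcal C(n,G)$ be the set of products of $G$ two-qubit gates acting on arbitrary pairs of qubits. A learner may use $U$ at most $T$ times, with unlimited ancillas and arbitrary known operations and measurements in between. For every $U$ in the class, it must output a unitary within distance $\varepsilon$ with probability at least $2/3$. Our learners have finitely many possible outputs, so they can be realized as finite-dimensional circuits with the same number of queries [7].

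We write $\|\cdot\|$ for the operator norm and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^\dagger B$ for the inner product of the Frobenius norm $\|\cdot\|_F$. The letter $C$ denotes absolute constants. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of the logarithm of the displayed quantity.

Following [18], $\operatorname{dist}_\diamond$ is the diamond norm of the difference of two unitary channels. The distance $\operatorname{dist}_{\rm avg}$ is the root mean square trace distance between their outputs on a Haar-random input. We also use the pseudometric
$$\operatorname{dist}_F(U,V)=\min_{|z|=1}\|U-zV\|_F/\sqrt d .$$
With $a=|\operatorname{tr}U^\dagger V|/d$, we have $\operatorname{dist}_F^2=2(1-a)$ and $\operatorname{dist}_{\rm avg}^2=\frac d{d+1}(1-a^2)$. We will use
$$\tfrac1{\sqrt3}\operatorname{dist}_F\le\operatorname{dist}_{\rm avg}\le\operatorname{dist}_F,\qquad
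\operatorname{dist}_{\rm avg}(U,V)\le\tfrac12\operatorname{dist}_\diamond(U,V)\le\|U-V\|. \tag{2.1}$$

Let $T_\diamond$ and $T_{\rm avg}$ be the optimal numbers of queries for $\mathcal C(n,G)$. We rely on two earlier results.

**Fact A** ([18, Theorem 4]). For $G\le4^n$ and $\varepsilon$ below an absolute constant, average-case learning of $\mathcal C(n,G)$ needs $\Omega(G/\varepsilon)$ queries, even with inverse and controlled queries.

**Fact B** ([17, Theorem 1.1]). In any circuit, each query to controlled-$U$ or controlled-$U^\dagger$ can be replaced by one query to $U$ or $U^\dagger$, respectively. The new circuit produces the output of the old one on $zU$, for a single uniformly random phase $z$.

Our classes and distances are invariant under global phase. By Fact B, we may therefore design learners with controlled queries.

### 2.2. Gaussian Experiments

A *standard Gaussian* array has independent, circularly symmetric complex Gaussian entries with $\mathbb E|Z_{ij}|^2=1$. An *experiment* on a matrix $A$ takes a known matrix $X$ and returns
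$$Y=AX+Z,$$
where $Z$ is a fresh standard Gaussian. Its *energy* is $\|X\|_F^2$. The first lemma converts energy into queries.

**Lemma 2.1.** *An experiment on a unitary $A$ can be simulated to total variation error $\eta$ with $\lceil2\|X\|_F^2+2\log(1/\eta)\rceil$ queries to controlled-$A$.*

We choose among candidates by least squares, which has the usual guarantee.

**Lemma 2.2.** *Let $v$ belong to a known set of at most $e^H$ vectors. Let $\hat v$ be the member nearest to $v+Z$, where $Z$ is standard Gaussian. With probability at least $1-\rho$, we have $\|\hat v-v\|_2^2\le4(H+\log(1/\rho))$.*

## 3. Designing Experiments from a Pool of Candidates

Let the *large pool* $\mathbb K$ be a known set of at most $e^H$ unitaries on $\mathbb C^d$, with $H\ge1$ and $d\ge2$. Assume for now that $U\in\mathbb K$. Put $R=\lfloor\log_2d\rfloor+1$.

### 3.1. The Overall Scheme

The learner keeps a unitary estimate $V$. The *residual* is $W=V^\dagger U$, and its eigenphases lie in $[-\pi,\pi]$. We call a unitary *$(t,m)$-good* if at most $m$ of its eigenphases, counted with multiplicity, exceed $t$ in absolute value.

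Initially the residual is $(0,d)$-good. Each round halves $m$ and slightly increases $t$. After $R$ rounds, no eigenphase exceeds $t$. In each round, the *small pool* consists of those $V^\dagger U'$, $U'\in\mathbb K$, that are $(t,m)$-good. It is used to find a subspace of dimension about $m$ that nearly contains the exceptional eigenvectors.

### 3.2. Selecting a Subspace

Let $\Sigma_1,\Sigma_2,\dots$ be at most $e^H$ known covariance matrices on $\mathbb C^D$. We observe $Y\in\mathbb C^{D\times r}$, whose columns are independent, centered, circular Gaussian vectors sharing one of these covariances.

Fix $\kappa,\mu,B\ge1$, and let $P_i$ project onto the eigenvectors of $\Sigma_i$ with eigenvalue above $\kappa$. Define
$$p(Y')=\frac\tau2\max_i\|P_iY'\|_F^2,\qquad
e(Y)=\min_{Y'}\Big\{\tfrac12\|Y-Y'\|_F^2+p(Y')\Big\},\qquad
\tau^2=\frac{\mu B}{2(\mu+H/r)}.$$
The function $e$ is the Moreau envelope of a convex function on the real vector space $\mathbb C^{D\times r}$. It is convex and has a 1-Lipschitz gradient. Thus its Hessian exists almost everywhere and lies between $0$ and $I$.

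With $\xi\in\mathbb C^r$ standard Gaussian, define $Q=Q(Y)$ by
$$v^\dagger Qv=\frac1r\,\mathbb E_\xi\big\langle v\xi^{\mathsf T},\ \nabla^2e(Y)[v\xi^{\mathsf T}]\big\rangle. \tag{3.1}$$
The right side is a real quadratic form invariant under $v\mapsto iv$. It therefore defines a Hermitian matrix, and $0\preceq Q\preceq I$. The procedure **Halve** returns the spectral projection of $Q$ for the interval $[1/2,1]$.

### 3.3. Finding the Range of a High Power

Suppose that we can experiment on a contraction $A$ from a known family of size at most $e^H$. Suppose also that each member has at most $m$ singular values above $c$, where $1\le m\le d$ and $1/2\le c<1$. Given $\beta,\rho\in(0,1)$, set
$$J=\Big\lceil\frac{\log d}{1-c}\Big\rceil,\quad L=RJ,\quad\kappa=J+1,\quad
\beta'=\frac{\beta}{R^2(L+1)^2},\quad\rho'=\frac\rho R,\quad
\Gamma=\frac{2048\kappa^5}{\beta'\rho'^2}. \tag{3.2}$$

**Algorithm 1: Range$(\beta,\rho)$.** Start with $\Pi=I$. While $D=\operatorname{rank}\Pi\ge\Gamma m$, do the following inside the range of $\Pi$.

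1. Put $K=\Pi A\Pi$, $\mu=\kappa m$, $B=2\kappa D/(\beta'm)$, $g=B^{1/(2J)}$ and $r=\lceil\Gamma H/D\rceil$.
2. Draw a standard Gaussian $X_0\in\mathbb C^{D\times r}$. For $0\le j<J$, experiment with input $gX_j$ and project the result by $\Pi$. This gives $X_{j+1}=gKX_j+Z_{j+1}$.
3. The columns of $X_J$ have covariance $\Sigma=\sum_{j=0}^Jg^{2j}K^j(K^j)^\dagger$. Compute this matrix for every candidate, and apply Halve to $X_J$ to obtain $\Pi'$.
4. Abort if $\operatorname{rank}\Pi'>D/2$. Otherwise replace $\Pi$ by $\Pi'$.

Return $\Pi$ when the loop ends.

As the dimension falls, each column becomes cheaper, so the algorithm can afford more of them.

### 3.4. Updating the Estimate

For $0<s\le\pi/2$, define a continuous map of the unit circle by
$$f_s(e^{i\phi})=\exp\Big(i\operatorname{sgn}(\phi)\frac{\pi(|\phi|-s)_+}{\pi-s}\Big).$$
It equals 1 when $|\phi|\le s$. Moreover, $w/f_s(w)$ always has phase in $[-s,s]$. If we knew $W$, replacing $V$ by $Vf_s(W)$ would remove every exceptional eigenphase. We use the least squares candidate in place of $W$.

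Write $P_s(W)$ for the spectral projection of $W$ onto the phases with $|\phi|>s$.

### 3.5. The Complete Procedure

Set $\gamma=1/(100R)$ and $c=\cos(\gamma/2)$, and take $L$ from (3.2). Set $\beta=\gamma^2/1000$ and $\rho=1/(100R(L+1))$.

**Algorithm 2: Learning to constant accuracy.** Start with $V=I$. For $j=0,\dots,R-1$, do the following.

1. Put $m=d/2^j$, $t=2j\gamma$ and $s=t+\gamma$. Form the small pool $\mathbb S$.
2. Take $L$ equally spaced angles $\theta\in[s,2\pi-s]$, including the endpoints. For each, run Range$(\beta/(4L),\rho)$ on $A_\theta=(I+e^{-i\theta}W)/2$, with the candidates induced by $\mathbb S$. Call the result $\Pi_\theta$.
3. Let $\Pi$ project onto the sum of the ranges of the $\Pi_\theta$. Remove from $\mathbb S$ every $W'$ with $\|(I-\Pi)P_s(W')\|_F^2>\beta m$.
4. Observe $Y=bW\Pi+Z$, where $b^2=4(H+\log(1/\rho))/(\beta m)$. Let $\hat W$ minimize $\|Y-bW'\Pi\|_F$ over $W'\in\mathbb S$.
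5. Replace $V$ by $Vf_s(\hat W)$.

Return $V$. Abort if the small pool is ever empty.

Standard Gaussian noise is unitarily invariant. Hence an experiment on $W$ or $A_\theta$ can be obtained from one experiment on $U$ of no greater energy.

## 4. Learning to Constant Accuracy

We show that Algorithm 2 costs about $d+H$ queries. We analyze one halving step, then a sequence of such steps, and then a full round.

The first lemma says that Halve discards half of the space while losing only the ordinary noise level of variance. It applies even when there are far fewer samples than large eigenvalues.

**Lemma 4.1.** *In the setting of Section 3.2, suppose that each $\Sigma_i$ satisfies $I\preceq\Sigma_i\preceq\kappa BI$ and has at most $\mu$ eigenvalues above $\kappa$. Suppose also that*
$$512\kappa^2\mu B(\mu+H/r)\le\rho^2D^2. \tag{4.1}$$
*Let $\Sigma$ be the true covariance. With probability at least $1-\rho$, the output $\Pi'$ of Halve satisfies*
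$$\operatorname{rank}\Pi'\le D/2,\qquad\operatorname{tr}\big(\Sigma(I-\Pi')\big)\le2\kappa D.$$

*Sketch of proof.* Split $Y$ into a low-rank signal and noise. The gradient $\nabla e(Y)$ estimates the signal. By Stein's identity, its correlation with the noise bounds $\operatorname{tr}Q$, and its correlation with the signal measures the variance retained by $Q$. One convexity inequality controls both.

The compressions $\Pi A\Pi$ need not be normal, so we track their powers rather than their eigenvectors. This makes the errors of successive halvings add.

**Lemma 4.2.** *In the setting of Section 3.3, Algorithm 1 makes at most $L$ experiments, of expected total energy at most $\Gamma^2(d+H)$. With probability at least $1-\rho$, it returns a projection satisfying*
$$\operatorname{rank}\Pi<\Gamma m,\qquad\|(I-\Pi)A^L\|_F^2\le\beta m.$$

The matrix $A_\theta^L$ retains the eigenvectors whose phase is close to $\theta$. Together, the subspaces from step 2 therefore cover most of the exceptional eigenspace.

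**Lemma 4.3.** *Suppose that the residual is $(t,m)$-good at the start of a round of Algorithm 2. With conditional probability at least $1-(L+1)\rho$, the round completes and the new residual is $(t+2\gamma,m/2)$-good.*

Iterating this lemma gives the result of the section.

**Theorem 4.4.** *There is a learner that uses at most $C(d+H)\log^C(2d)$ controlled queries and, for every $U\in\mathbb K$, returns a unitary $V$ with $\|V-U\|\le1/50$ with probability at least $0.97$.*

## 5. Learning to Arbitrary Accuracy

We now apply the bootstrap of [8]. Taking powers of the residual magnifies differences between candidates without increasing their number.

**Lemma 5.1.** *Let $W,W'$ be unitaries within operator distance $\delta$ of $I$, and let $1\le k\le1/(2\delta)$ be an integer. Then $\|W^k-W'^k\|\ge\frac k2\|W-W'\|$. The same inequality holds in Frobenius norm.*

**Theorem 5.2.** *Let $|\mathbb K|\le e^H$, $H\ge1$ and $0<\varepsilon\le1/4$. Each guarantee below can be achieved for every $U\in\mathbb K$, with probability at least $0.9$, using controlled queries.*

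*(a) $\|V-U\|\le\varepsilon$, with at most $C(d+H)\log^C(2d)/\varepsilon$ queries to $U$.*

*(b) $\|V-U\|_F\le\varepsilon\sqrt d$, with $\tilde O\big(\min\{H/\varepsilon^2,\sqrt{H(H+d)}/\varepsilon\}\big)$ queries to $U$.*

*(c) $\|V-U\|_F\le\varepsilon\sqrt d$, with $O(H/\varepsilon)$ queries to $U$ and $U^\dagger$.*

*Sketch of proof.* Part (a) applies Theorem 4.4 to increasing powers. For (b), first learn to operator error $\delta$, then run least squares on a power of order $1/\delta$. The two costs are about $(d+H)/\delta$ and $H\delta/\varepsilon^2$, and we balance them. Part (c) is a routine use of amplitude amplification, included for comparison.

A sufficiently fine net removes the assumption that $U$ lies in the pool, and Fact B removes the controls.

**Theorem 5.3.** *For $G\ge n$ and $0<\varepsilon\le1/4$,*
$$T_\diamond=\tilde O\Big(\frac{d+G}\varepsilon\Big),\qquad
T_{\rm avg}=\tilde O\Big(\min\Big\{\frac G{\varepsilon^2},\frac{\sqrt{G(G+d)}}\varepsilon\Big\}\Big).$$
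*With inverse queries, $\tilde O(G/\varepsilon)$ queries suffice for average-case error.*

## 6. Lower Bounds

The bounds in this section allow controlled queries. We purify the learner, writing $\psi_j(U)$ for its state before query $j$ and $\psi(U)$ for its final state.

Our hard unitaries are diagonal on $n'\le n$ qubits and act trivially on the others. For a basis label $x$ of these $n'$ qubits, let $E_x$ project onto control value 1 and label $x$. As in the hybrid method [4], define
$$q_x(U)=\sum_{j=1}^T\|E_x\psi_j(U)\|^2,\qquad\text{so that}\quad\sum_xq_x(U)\le T.$$

Without inverse queries, the final state is a holomorphic function of each diagonal entry. Julia's boundary form of the Schwarz lemma then limits its sensitivity.

**Lemma 6.1.** *Suppose that entry $x$ of $U$ equals 1, and let $U^{x,z}$ have $z$ in its place. If $0<\lambda\le1$ and $\phi$ is uniform on $[\lambda,2\lambda]$, then*
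$$\mathbb E_\phi\big\|\psi(U^{x,e^{i\phi}})-\psi(U)\big\|^2\le40\pi\lambda\,q_x(U).$$

Divide the $2^{n'}=NM$ labels into $N$ blocks of size $M\ge2$. Independently for each block $b$, draw a uniform bit $\sigma_b$, a uniform label $x_b$ in the block, and a uniform phase $\phi_b\in[\lambda,2\lambda]$. Set entry $x_b$ to $e^{i\phi_b}$ if $\sigma_b=1$. Set all other entries to 1.

An argument in the style of Assouad's lemma shows that the costs of the blocks add.

**Lemma 6.2.** *Any algorithm that estimates $(\sigma_b)$ with an expected fraction of errors at most $2/5$ has $T\ge NM/(2000\pi\lambda)$.*

Each marked entry can be implemented with few gates, which gives the following bounds.

**Theorem 6.3.** *There is a constant $C_0$ such that, for $G\ge C_0n^2$ and $\varepsilon\le1/36$, we have $T_\diamond=\Omega(d/\varepsilon)$. If also $G\le d$, then*
$$T_{\rm avg}=\Omega\Big(\min\Big\{\frac G{\ell^2\varepsilon^2},\frac{\sqrt{Gd}}{\ell\varepsilon}\Big\}\Big),\qquad\ell=\min\{n,\log_2(G/\varepsilon^2)\}.$$

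Together with the upper bounds, this gives our main result.

**Theorem 6.4.** *There are constants $C_0,\varepsilon_0>0$ such that, for $C_0n^2\le G\le4^n$ and $0<\varepsilon\le\varepsilon_0$,*
$$T_\diamond=\tilde\Theta\Big(\frac{2^n+G}\varepsilon\Big),\qquad
T_{\rm avg}=\tilde\Theta\Big(\min\Big\{\frac G{\varepsilon^2},\frac{\sqrt{G(G+2^n)}}\varepsilon\Big\}\Big).$$
*With inverse queries, the average-case complexity is $\tilde\Theta(G/\varepsilon)$.*

## 7. Conclusion

For learning unitaries, the cost of finding where an estimate is wrong adds to the cost of identifying the correct hypothesis. This gives the complexity $(d+G)/\varepsilon$ in diamond distance. Average-case learning has three regimes, up to logarithms:

- $G/\varepsilon$ when $d\le G$;
- $\sqrt{Gd}/\varepsilon$ when $G\le d\le G/\varepsilon^2$;
- $G/\varepsilon^2$ when $d\ge G/\varepsilon^2$.

In the last regime, inverse queries give a quadratic improvement in the dependence on accuracy.

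These results concern query complexity only. Our learner searches an exponentially large pool, and [18] gives cryptographic evidence that exponential time is necessary. The powers of the logarithms are large, and we have not optimized them. We also leave open the worst-case complexity when inverse queries are allowed.

## Appendix (Proofs)

### Proof of Lemma 2.1

Regard $X$ as a vector $a\in\mathbb C^k$, on which $\mathcal A=A\otimes I$ acts. On the symmetric Fock space over $\mathbb C^k$, define the coherent state
$$|a\rangle=e^{-\|a\|^2/2}\bigoplus_{j\ge0}\frac{a^{\otimes j}}{\sqrt{j!}}.$$
The operator $\bigoplus_j\mathcal A^{\otimes j}$ maps it to $|\mathcal Aa\rangle$. The heterodyne measurement $\pi^{-k}|y\rangle\langle y|\,dy$ then has outcome density $\pi^{-k}e^{-\|y-\mathcal Aa\|^2}$, which is the required law.

Truncate the state to $j\le M$ and normalize it. Since $j$ is Poisson with mean $\|a\|^2$, this changes the state in trace distance by
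$$\sqrt{\mathbb P(j>M)}\le\exp\big(((e-1)\|a\|^2-M)/2\big).$$
This is at most $\eta$ when $M$ is the stated number of queries.

The truncated state can be stored in a counter and $M$ registers. Apply $\mathcal A$ to register $i$, controlled on $i\le j$. This uses $M$ controlled queries. Then perform the heterodyne measurement compressed to the truncated space. ∎

### Proof of Lemma 2.2

A candidate $v'$ is at least as near as $v$ only if $\langle Z,v'-v\rangle\ge\|v'-v\|_2^2/2$. The left side is a centered real Gaussian of variance $\|v'-v\|_2^2/2$. The event therefore has probability at most $e^{-\|v'-v\|_2^2/4}$. Take a union bound over the candidates that violate the conclusion. ∎

### Proof of Lemma 4.1

Let $S=(\Sigma-\kappa I)_+$ and $\Sigma_0=\Sigma-S$. Then $I\preceq\Sigma_0\preceq\kappa I$ and $\operatorname{tr}S\le\mu\kappa B$. We may write $Y=X+Z$, where $X$ and $Z$ are independent Gaussian matrices with column covariances $S$ and $\Sigma_0$. For the true index $i$, we have $P_iX=X$.

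*A convexity inequality.* Let $\hat Z$ be the minimizer defining $e(Y)$, and put $\hat X=Y-\hat Z$. Then $\hat X=\nabla e(Y)$, and $\hat X$ is a subgradient of $p$ at $\hat Z$. Hence $p(2Z)\ge p(\hat Z)+\langle\hat X,2Z-\hat Z\rangle$, or
$$\langle\hat X,Z\rangle\le p(2Z)-p(\hat Z)+\langle\hat X,\hat Z-Z\rangle.$$
Since $\hat X=X-(\hat Z-Z)$, the last term is at most $\langle X,\hat Z-Z\rangle$. Also,
$$2\langle X,\hat Z\rangle-p(\hat Z)\le2\|X\|_F\|P_i\hat Z\|_F-\frac\tau2\|P_i\hat Z\|_F^2\le\frac2\tau\|X\|_F^2.$$
Combining these inequalities gives
$$\langle\hat X,Z\rangle+\langle X,\hat Z\rangle\le p(2Z)+\frac2\tau\|X\|_F^2-\langle X,Z\rangle. \tag{A.1}$$

*The left side.* Let $X'$ be an independent copy of $X$. Write it as $\sum_j\sqrt{s_j}\,v_j\xi_j^{\mathsf T}$, where $(s_j,v_j)$ are the eigenpairs of $S$ and the $\xi_j$ are independent standard Gaussians. The map $\nabla e$ is Lipschitz and $Y$ has a density. Gaussian integration by parts and (3.1) therefore give
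$$\mathbb E\langle X,\hat X\rangle=\mathbb E\langle X',\nabla^2e(Y)[X']\rangle=r\,\mathbb E\operatorname{tr}(SQ).$$
Since $\mathbb E\langle X,Y\rangle=r\operatorname{tr}S$, it follows that $\mathbb E\langle X,\hat Z\rangle=r\,\mathbb E\operatorname{tr}(S(I-Q))$. The same integration by parts in $Z$ gives
$$\mathbb E\langle Z,\hat X\rangle=r\,\mathbb E\operatorname{tr}(\Sigma_0Q)\ge r\,\mathbb E\operatorname{tr}Q.$$

*The right side.* For each candidate $j$, the variable $\|P_jZ\|_F^2$ is a sum of at most $\mu r$ independent exponential variables with means at most $\kappa$. Thus $\mathbb E\exp(\|P_jZ\|_F^2/(2\kappa))\le2^{\mu r}$. Summing over candidates and using Jensen's inequality,
$$\mathbb E\max_j\|P_jZ\|_F^2\le2\kappa(H+\mu r).$$
We also have $\mathbb E\|X\|_F^2\le r\mu\kappa B$ and $\mathbb E\langle X,Z\rangle=0$.

Take expectations in (A.1) and divide by $r$. The choice of $\tau$ and condition (4.1) give
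$$\mathbb E\big[\operatorname{tr}Q+\operatorname{tr}(S(I-Q))\big]
\le4\kappa\tau(\mu+H/r)+\frac{2\mu\kappa B}\tau
=\sqrt{32\kappa^2\mu B(\mu+H/r)}\le\frac{\rho D}4.$$
The bracket is nonnegative, so it is at most $D/4$ with probability at least $1-\rho$. On that event, use $\Pi'\preceq2Q$ and $I-\Pi'\preceq2(I-Q)$. They give $\operatorname{rank}\Pi'\le D/2$ and
$$\operatorname{tr}(\Sigma(I-\Pi'))\le\kappa D+D/2\le2\kappa D.\qquad∎$$

### Proof of Lemma 4.2

*One iteration.* Condition on the past. Since $2\kappa/\beta'\le\Gamma\le D/m$, we have $1\le B\le d^2$. Thus $g^J\le d$. As $c^J\le1/d$, it follows that $gc\le1$ and $1\le g\le2$.

For every candidate, $K$ is a contraction, so $I\preceq\Sigma\preceq\kappa BI$. Compression does not increase singular values. We can therefore write $K=F+F'$, with $\|F\|\le c$ and $\operatorname{rank}F'\le m$. The identity
$$K^j-F^j=\sum_{a<j}F^aF'K^{j-1-a}$$
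shows that, for $j\le J$, all these differences have range in one subspace of dimension at most $Jm$. For a unit vector $v$ orthogonal to that subspace,
$$v^\dagger\Sigma v=\sum_{j=0}^Jg^{2j}\|v^\dagger F^j\|^2\le\kappa.$$
By the min-max principle, at most $Jm\le\mu$ eigenvalues of $\Sigma$ exceed $\kappa$.

Next, $\mu+H/r\le2\kappa D/\Gamma$. Therefore
$$512\kappa^2\mu B(\mu+H/r)\le\frac{2048\kappa^5D^2}{\beta'\Gamma}=\rho'^2D^2.$$
Lemma 4.1 applies. Since $\Sigma\succeq BK^J(K^J)^\dagger$, with probability at least $1-\rho'$ the rank halves and
$$\|(I-\Pi')K^J\|_F^2\le2\kappa D/B=\beta'm. \tag{A.2}$$

*Cost.* There are at most $R$ iterations, each with $J$ experiments. The column covariance of each $X_j$ is at most $\Sigma$, and $rD\le d+\Gamma H$. The expected energy of an iteration is thus at most
$$4Jr\operatorname{tr}\Sigma\le4Jr(\kappa D+\mu\kappa B)\le\frac{12\kappa^4}{\beta'}(d+\Gamma H).$$
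Since $12R\kappa^4/\beta'\le\Gamma$, the total is at most $\Gamma^2(d+H)$.

*Accumulated error.* All iterations succeed with probability at least $1-\rho$. On that event, let the projections be $I=\Pi_0\succeq\dots\succeq\Pi_u=\Pi$, where $u\le R$. Put $K_i=\Pi_iA\Pi_i$. For fixed $i<u$, define
$$\Delta_j=K_i^{j+J}-K_{i+1}^j\Pi_{i+1}K_i^J.$$
Then
$$\Delta_0=(I-\Pi_{i+1})K_i^J,\qquad
\Delta_{j+1}=(I-\Pi_{i+1})K_i^{J+j+1}+\Pi_{i+1}K_i\Delta_j.$$
By (A.2) and induction, $\|\Delta_j\|_F\le(j+1)\sqrt{\beta'm}$.

Define contractions $M_0=I$ and $M_{i+1}=\Pi_{i+1}K_i^JM_i$. Taking $j=L-(i+1)J$ gives
$$\big\|K_i^{L-iJ}M_i-K_{i+1}^{L-(i+1)J}M_{i+1}\big\|_F\le(L+1)\sqrt{\beta'm}.$$
Summing over $i$ shows that $A^L$ is within Frobenius distance $R(L+1)\sqrt{\beta'm}=\sqrt{\beta m}$ of $K_u^{L-uJ}M_u$. The range of the latter matrix lies in the range of $\Pi$. ∎

### Proof of Lemma 4.3

*The subspace.* For a candidate with eigenphases $\phi$, the singular values of $A_\theta$ are $|\cos((\phi-\theta)/2)|$. They are at most $c$ whenever $|\phi|\le t$. Every member of the small pool thus meets the hypothesis of Lemma 4.2. All $L$ calls succeed with probability at least $1-L\rho$.

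Let $P_\theta$ project onto the eigenvectors of $W$ whose phase is within circular distance $2/\sqrt L$ of $\theta$. On these vectors, the singular values of $A_\theta^L$ are at least $(1-1/(2L))^L\ge1/2$. Hence $P_\theta\preceq4A_\theta^L(A_\theta^L)^\dagger$.

Our parameters give $L\ge5$. Every angle in $[s,2\pi-s]$ is therefore within $\pi/(L-1)\le2/\sqrt L$ of a grid point, and $P_s(W)\preceq\sum_\theta P_\theta$. It follows that
$$\|(I-\Pi)P_s(W)\|_F^2\le\sum_\theta\operatorname{tr}\big(P_\theta(I-\Pi_\theta)\big)
\le4\sum_\theta\|(I-\Pi_\theta)A_\theta^L\|_F^2\le\beta m.$$
So the true residual survives step 3.

By Lemma 2.2, except with a further probability $\rho$, we have $\|(W-\hat W)\Pi\|_F^2\le\beta m$. For either $P=P_s(W)$ or $P=P_s(\hat W)$, this gives
$$\|(W-\hat W)P\|_F\le\|(W-\hat W)\Pi\|_F+2\|(I-\Pi)P\|_F\le3\sqrt{\beta m}. \tag{A.3}$$

*The update.* Take orthonormal eigenbases $(v_a)$ and $(\hat v_b)$ of $W$ and $\hat W$, with eigenvalues $w_a$ and $\hat w_b$. For any function $f$,
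$$\hat v_b^\dagger\big(f(W)-f(\hat W)\big)v_a=\big(f(w_a)-f(\hat w_b)\big)\,\hat v_b^\dagger v_a.$$
The map $f_s$ is 2-Lipschitz in arc length, so $|f_s(w)-f_s(w')|\le\pi|w-w'|$. This difference vanishes if both phases lie in $[-s,s]$. Summing squares over $a,b$ and using (A.3),
$$\|f_s(W)-f_s(\hat W)\|_F^2
\le\pi^2\Big(\|(W-\hat W)P_s(W)\|_F^2+\|(W-\hat W)P_s(\hat W)\|_F^2\Big)\le18\pi^2\beta m.$$

The new residual is $W_1=f_s(\hat W)^\dagger W$. Compare it with $W_2=f_s(W)^\dagger W$, whose eigenphases all lie in $[-s,s]$. We have $\|W_1-W_2\|_F^2\le18\pi^2\beta m$.

If a unit eigenvector $v$ of $W_1$ has phase outside $[-s-\gamma,s+\gamma]$, then $\|(W_1-W_2)v\|\ge2\gamma/\pi$. The number of such eigenphases is therefore at most
$$\frac{18\pi^4\beta m}{4\gamma^2}<\frac m2.\qquad∎$$

### Proof of Theorem 4.4

First assume exact Gaussian experiments. By Lemma 4.3, all rounds succeed with probability at least $1-R(L+1)\rho=0.99$. The final residual is then $(1/50,d/2^R)$-good. Since $d/2^R<1$, we have $\|V-U\|\le1/50$.

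As $1-c\ge\gamma^2/10$, all of $L$, $1/\beta$, $1/\rho$ and $\Gamma$ are at most $C\log^C(2d)$. In a round that begins with a good residual, step 2 has expected energy at most $L\Gamma^2(d+H)$. Step 4 has energy at most $b^2L\Gamma m$. Thus the total energy of such rounds has expectation at most a known number $\mathcal E\le C(d+H)\log^C(2d)$.

Abort before any experiment that would take the total energy above $100\mathcal E$. By Markov's inequality, this adds at most $0.01$ to the failure probability.

There are at most $R(L^2+1)$ experiments. Simulate each by Lemma 2.1 with $\eta=1/(100R(L^2+1))$. This adds another $0.01$ to the failure probability and gives the stated number of queries. ∎

### Proof of Lemma 5.1

Put $E=W-W'$. Then $W^k-W'^k=\sum_{j=0}^{k-1}W^jEW'^{\,k-1-j}$. We have $\|W^j-I\|\le j\delta$, and similarly for $W'$. In either norm, each summand therefore differs from $E$ by at most $(k-1)\delta\le1/2$ times the norm of $E$. The triangle inequality finishes the proof. ∎

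### Proof of Theorem 5.2

**(a)** Repeat the learner of Theorem 4.4 $O(\log(1/\rho))$ times. Select an output within $2/50$ of more than half of the outputs. With probability at least $1-\rho$, a majority of the outputs are accurate. In that case the selection exists and has error at most $3/50$.

Let $S=\lceil\log_2(1/\varepsilon)\rceil$. Stage 0 uses this boosted learner to obtain error at most $1/4$.

Stage $j=1,\dots,S$ starts with $\|V-U\|\le\delta=2^{-j-1}$. Put $k=2^j$, and retain the candidates $W'=V^\dagger U'$ with $\|W'-I\|\le\delta$. Apply the boosted learner to the pool of their $k$th powers. Each controlled query to $W^k$ costs $k$ controlled queries to $U$.

Choose a retained $W'$ whose $k$th power is within $3/50$ of the output. On success, $\|W^k-W'^k\|\le6/50$. Lemma 5.1 then gives $\|W-W'\|\le12/(50k)<\delta/2$. Replace $V$ by $VW'$.

Use failure probability $2^{j-S}/100$ in stage $j$. The total failure probability is at most $0.02$. The cost is that of Theorem 4.4 times $O\big(\sum_j2^j(S-j+1)\big)=O(1/\varepsilon)$.

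**(b)** Let $\delta=\varepsilon\sqrt{(d+H)/H}$. The claimed bound is $\tilde O(H\min\{1,\delta\}/\varepsilon^2)$. Below we use Lemmas 2.1 and 2.2 with error probabilities $0.01$.

If $\delta\ge1/4$, experiment on $U$ with input $bI$, where $b^2=4(H+5)/(\varepsilon^2d)$. Least squares has Frobenius error at most $\varepsilon\sqrt d$, and the cost is $O(H/\varepsilon^2)$.

If $\delta<1/4$, then $d\le H/\varepsilon^2$. Part (a) gives $\|V-U\|\le\delta$ at cost $\tilde O(H\delta/\varepsilon^2)$. Put $k=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$, and experiment on $W^k$ with input $bI$, where
$$b^2=\frac{16(H+5)}{k^2\varepsilon^2d}.$$
Run least squares over the candidates with $\|W'-I\|\le\delta$. Lemmas 2.2 and 5.1 give $\|W'-W\|_F\le\varepsilon\sqrt d$, and we output $VW'$. Since $b^2d\ge1$, this step costs $O(kb^2d)=O(H\delta/\varepsilon^2)$.

**(c)** Suppose that $\|W-I\|_F\le\delta\sqrt d$, and retain the candidates satisfying this bound. We start with $\delta=2$ and halve $\delta$ until it is at most $\varepsilon$.

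Apply the Hadamard test to a maximally entangled state $\Phi$. Its component with flag 1 is $u=\frac12((I-W)\otimes I)\Phi$, and $\|u\|\le\delta/2$. Let $k$ be the largest odd integer at most $\max\{1,1/\delta\}$, so that $k\ge1/(3\delta)$. Amplitude amplification [5] gives a unitary circuit with $k$ controlled queries to $U$ and $U^\dagger$. The flagged component of its output is
$$F(u)=\sin(k\arcsin\|u\|)\,u/\|u\|,\qquad F(0)=0.$$

We claim that $\|F(u)-F(u')\|\ge\frac k2\|u-u'\|$ on the ball of radius $\delta/2$. This is clear for $k=1$. Otherwise $k\arcsin(\delta/2)\le\pi/6$, so the radial profile of $F$ has derivative at least $k/2$. Then $F(u)-ku/2$ is the gradient of a convex radial function. Its monotonicity and the Cauchy–Schwarz inequality prove the claim.

A candidate farther than $\delta\sqrt d/2$ from $W$ thus has a flagged component farther than $1/24$ from the true one. Apply Lemma 2.1 to the amplification circuit, with its initial state scaled to energy $2304(H+\log(1/\rho))$. By Lemma 2.2, least squares on the flagged coordinates halves the error.

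Take $\rho=\eta=\varepsilon/(400\delta)$ at each stage. The failure probabilities sum to at most $0.01$. The costs $O((H+\log(\delta/\varepsilon))/\delta)$ sum to $O(H/\varepsilon)$. ∎

### Proof of Theorem 5.3

By a volume argument, the two-qubit gates have an $(\eta/G)$-net in operator norm of size at most $(3G/\eta)^{32}$. Each gate has at most $n^2$ placements. Hence $\mathcal C(n,G)$ has an $\eta$-net $\mathbb K$ with $H=O(G\log(nG/\eta))$.

Apply Theorem 5.2 with accuracy $\varepsilon/4$. Take $\eta=(\varepsilon/(dG))^C$ for part (a), and $\eta=(\varepsilon/G)^C$ for parts (b) and (c). The number $T$ of queries grows only polylogarithmically in $1/\eta$. A large enough constant $C$ therefore ensures $T\eta\le0.01$ and $\eta\le\varepsilon/4$.

Replacing $U$ by its nearest net point changes the output law by at most $T\eta$ in total variation. By (2.1), the learner has error at most $\varepsilon$ with probability at least $0.89$, for every $U\in\mathcal C(n,G)$. The class is closed under global phase, so Fact B removes the controls. ∎

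### Proof of Lemma 6.1

Let $v(z)=\psi(U)^\dagger\psi(U^{x,z})$. This is a polynomial with $v(1)=1$. For $|z|\le1$ every query is a contraction, so $|v(z)|\le1$. Differentiating the product of queries at $z=1$ gives $v'(1)=q_x(U)$.

The result is immediate if $v$ is constant. Otherwise, for $a,s\in[0,1)$, the Schwarz–Pick inequality gives
$$\frac{|1-\overline{v(s)}v(a)|^2}{1-|v(a)|^2}\le\frac{(1-sa)^2}{1-a^2}\cdot\frac{1-|v(s)|^2}{1-s^2}.$$
As $s\uparrow1$, the last factor tends to $q_x(U)$. Since $1-|v(a)|^2\le2|1-v(a)|$, we obtain
$$|1-v(a)|\le2(1-a)\,q_x(U).$$

Take $a=1-\lambda$. For $\phi\in[\lambda,2\lambda]$, the Poisson kernel satisfies
$$\frac{1-a^2}{(1-a)^2+a|1-e^{i\phi}|^2}\ge\frac1{5\lambda}.$$
The function $1-\operatorname{Re}v$ is nonnegative and harmonic on the disk. Therefore
$$\frac1\lambda\int_\lambda^{2\lambda}\big(1-\operatorname{Re}v(e^{i\phi})\big)\,d\phi
\le10\pi\big(1-\operatorname{Re}v(a)\big)\le20\pi\lambda\,q_x(U).$$
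The squared distance in the statement equals $2(1-\operatorname{Re}v(e^{i\phi}))$. ∎

### Proof of Lemma 6.2

For a block $b$, let
$$w_b=\mathbb E\Big[\sum_{x\in b}q_x(U)\ \Big|\ \sigma_b=0\Big].$$
Since $\mathbb P(\sigma_b=0)=1/2$, we have $w_b\le2\,\mathbb E\sum_{x\in b}q_x(U)$. Hence $\sum_bw_b\le2T$.

Let $\Delta_b$ be the trace distance between the average final states given $\sigma_b=0$ and given $\sigma_b=1$. Couple the other blocks, and apply Lemma 6.1 to the uniform label $x_b$. By convexity of trace distance and Jensen's inequality,
$$\Delta_b\le\sqrt{\frac{40\pi\lambda w_b}M},\qquad
\frac1N\sum_b\Delta_b\le\sqrt{\frac{80\pi\lambda T}{NM}}.$$
Any guess of $\sigma_b$ is wrong with probability at least $(1-\Delta_b)/2$. An expected error fraction of at most $2/5$ therefore forces the last square root to be at least $1/5$. ∎

### Proof of Theorem 6.3

An $(n'-1)$-fold controlled one-qubit gate has an exact implementation with $O(n'^2)$ one- and two-qubit gates and no ancillas [3, Section 7]. Conjugating by bit flips, each marked entry costs at most $C_0n'^2$ gates, for some $C_0\ge2$. Our instances thus lie in $\mathcal C(n,G)$ whenever $C_0Nn'^2\le G$.

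*Diamond distance.* Take $N=1$, $M=d$ and $\lambda=4\varepsilon$. If $\sigma_1=1$, an equal superposition of the marked label and another label shows that
$$\operatorname{dist}_\diamond(U,I)\ge2\sin(\phi_1/2)\ge2\lambda/\pi>2\varepsilon.$$
A learner therefore determines $\sigma_1$ with error probability at most $1/3$. Lemma 6.2 gives $T=\Omega(d/\varepsilon)$.

*Average-case distance.* Let $N$ be the largest power of two at most $G/(C_0\ell^2)$. Then $1\le N\le d/2$. Let $M$ be the largest power of two at most
$$\min\{d/N,\ 1/(625\varepsilon^2)\},$$
and put $\lambda=25\varepsilon\sqrt M$. We have $M\ge2$, $\lambda\le1$ and $n'=\log_2(NM)\le\ell$, so the instances are admissible.

Suppose that the bits of two instances $U,U'$ differ in $j$ blocks. In each such block, consider the marked label and one other label. For every global phase $z$,
$$|e^{i\phi}-z|^2+|1-z|^2\ge\tfrac12|e^{i\phi}-1|^2\ge\lambda^2/5.$$
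Thus $\operatorname{dist}_F(U,U')^2\ge j\lambda^2/(5NM)=125\varepsilon^2j/N$.

Round the learner's output to a nearest instance $U'$ in $\operatorname{dist}_F$, and report the bits of $U'$. When the learner succeeds, (2.1) gives $\operatorname{dist}_F(U,U')^2\le12\varepsilon^2$, so $j\le N/10$. The expected error fraction is at most $\frac13+\frac23\cdot\frac1{10}=\frac25$. By Lemma 6.2,
$$T=\Omega\big(N\sqrt M/\varepsilon\big)=\Omega\big(\min\{N/\varepsilon^2,\sqrt{Nd}/\varepsilon\}\big).$$
Finally, $N\ge G/(2C_0\ell^2)$. ∎

### Proof of Theorem 6.4

The upper bounds are Theorem 5.3. Fact A and (2.1) give $\Omega(G/\varepsilon)$ for both distances, and Fact A also covers inverse queries. Together with Theorem 6.3, this gives $T_\diamond=\Omega((d+G)/\varepsilon)$.

For $T_{\rm avg}$, use Theorem 6.3 when $G\le d$, where $\sqrt{G(G+d)}\le\sqrt{2Gd}$. Use Fact A when $G>d$, where $\sqrt{G(G+d)}\le\sqrt2\,G$. ∎

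## References

[1] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe, *The power of time reversal in Hamiltonian property testing*, arXiv:2610.04996, 2026.

[2] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson, *Query efficient structured matrix learning*, arXiv:2507.19290, 2025.

[3] A. Barenco et al., *Elementary gates for quantum computation*, Phys. Rev. A, 52 (1995).

[4] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, *Strengths and weaknesses of quantum computing*, SIAM J. Comput., 26 (1997).

[5] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, *Quantum amplitude amplification and estimation*, Contemp. Math., 305 (2002).

[6] Y. Chen, A. Gilyén, and R. de Wolf, *A quantum speed-up for approximating the top eigenvectors of a matrix*, SODA, 2025.

[7] G. Chiribella, G. M. D'Ariano, and P. Perinotti, *Theoretical framework for quantum networks*, Phys. Rev. A, 80 (2009).

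[8] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS, 2023.

[9] M. Hardt and E. Price, *The noisy power method: A meta algorithm with applications*, NIPS, 2014.

[10] E. He, Z. Li, N. Scully, S. Zhou, and Y. Yang, *Optimal classical shadow estimation of unitary channels at Heisenberg limit*, arXiv:2606.13638, 2026.

[11] E. He, Z. Li, and Y. Yang, *Query-optimal unitary channel tomography in diamond distance with parallel access*, arXiv:2609.38145, 2026.

[12] X. He and W. B. Powell, *Optimal learning for stochastic optimization with nonlinear parametric belief models*, arXiv:1611.07161, 2016.

[13] M. Meyer and M. Woodroofe, *On the degrees of freedom in shape-restricted regression*, Ann. Statist., 28 (2000).

[14] S. Rahimi-Keshari et al., *Direct characterization of linear-optical networks*, Opt. Express, 21 (2013).

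[15] C. M. Stein, *Estimation of the mean of a multivariate normal distribution*, Ann. Statist., 9 (1981).

[16] E. Tang and J. Wright, *Amplitude amplification and estimation require inverses*, arXiv:2507.23787, 2025.

[17] E. Tang and J. Wright, *Are controlled unitaries helpful?*, arXiv:2508.00055, 2025.

[18] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, and M. C. Caro, *Learning quantum states and unitaries of bounded gate complexity*, PRX Quantum, 5 (2024); arXiv:2310.19882.
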